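# Power Back-Off for Selfish Computation Offloading: A Golden-Ratio Bound on the Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-user computation offloading game of Chen, Jiao, Li and Fu, the base-station fixes the transmission powers, and each user then chooses between local computing and $M$ interfering channels. In this paper, we ask how small the base-station can make the price of anarchy through the powers alone. We assume that it knows the users' parameters and may assign each user any power from zero to that user's limit. We show that the powers of any centralized solution can be lowered so that every pure Nash equilibrium has at most $\varphi^2=(3+\sqrt5)/2$ times its system-wide overhead. The bound holds for the Shannon rate with or without an SNR gap, and no smaller constant holds for all gaps and all $M$. Without a gap, the best constant lies between $2-1/M$ and $\varphi^2$. In that case we also give a polynomial-time approximation scheme for joint power control and offloading, so the ratio $\varphi^2+\varepsilon$ is attainable in polynomial time for fixed $\varepsilon$. For the number of beneficial cloud computing users, with ties resolved toward offloading, the best factor is exactly $M$.

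## I. Introduction

Mobile-edge cloud computing lets a device save time and energy by sending a demanding task to a nearby server. The saving depends on the uplink, which the device shares with others. Chen *et al.* [1] modeled this coupling as a game in which each user either computes locally or offloads over one of $M$ channels. They showed that a distributed algorithm reaches a Nash equilibrium, and they bounded its price of anarchy (PoA) for two metrics.

Those bounds depend on the instance and can be arbitrarily large. The model, however, contains an unused control. The powers are set by the base-station, and [1] treats them as given, leaving their optimization to future work.

Using the powers of a centralized optimum does not settle the matter. An optimum can run some channels far above the noise level and keep others quiet for weak users. Selfish users undo this separation, because strong users move to the quiet channels. Two questions arise: 1) how much efficiency can the base-station guarantee if it controls the powers but not the choice of channel? 2) can it find suitable powers efficiently?

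We measure equilibria against the joint optimum over powers and decisions, a stronger benchmark than that of [1]. Write $\varphi=(1+\sqrt5)/2$. Our results are as follows.

- *Power Back-Off Algorithm:* Given any centralized solution, we lower its powers in $O(N\log N)$ operations, where $N$ is the number of users. Every pure equilibrium then has at most $\varphi^2$ times its overhead. In contrast, every rule that sets a user's power from that user's own parameters has unbounded PoA.
- *Limits of Power Control:* The constant $\varphi^2$ is optimal over the family of Shannon rates with an SNR gap. For each fixed gap, including the model of [1], we prove the lower bound $2-1/M$, which is exact in the low-SINR limit. For the number of beneficial users, with ties resolved toward offloading, the optimal factor is $M$.
- *Joint Optimization:* For the rate of [1], we give a polynomial-time approximation scheme for the centralized overhead problem, and hence polynomial-time powers with PoA at most $\varphi^2+\varepsilon$.

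Section II gives the model and Section III studies the game. Sections IV and V present and analyze the algorithm. Section VI treats the joint problem. Section VII discusses related work and Section VIII concludes.

## II. System Model

### A. Communication Model

There are $N$ users, one base-station and $M$ identical channels. All powers are received powers, measured in units of the background noise. User $n$ has a limit $\bar P_n>0$ and is assigned a power $Q_n\in[0,\bar P_n]$.

Its decision $a_n\in\{0,1,\dots,M\}$ is either local computing ($a_n=0$) or a channel. A user with $Q_n=0$ computes locally. The *load* of a channel is the total power on it. An offloading user's interference $I$ is the load of its channel minus its own power.

The rate is proportional to $\ln(1+\mathrm{SINR}/\Gamma)$, where $\mathrm{SINR}=Q_n/(1+I)$ and $\Gamma\ge1$ is the SNR gap of the coding scheme. The model of [1] has $\Gamma=1$. Transmission time is thus proportional to $\psi((1+I)/Q_n)$, where
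$$\psi(x)=\frac{1}{\Gamma\ln(1+1/(\Gamma x))}=\int_0^1x^{1-u}(x+1/\Gamma)^u\,du .$$
The integral shows that $\psi$ is positive, strictly increasing and concave. It also gives
$$x\le\psi(x)\le x+1/\Gamma,\qquad x\psi'(x)\le\psi(x),\qquad \psi(tx)\le t\psi(x)\quad(t\ge1).\tag{1}$$

### B. Computation Model

Local computing has overhead $K_n>0$. Offloading with power $Q$ and interference $I$ has overhead
$$f_n(Q,I)=c_n+(\alpha_n+\beta_nQ)\,\psi\!\left(\frac{1+I}{Q}\right),$$
where $c_n,\alpha_n,\beta_n\ge0$ and $\alpha_n+\beta_n>0$. Here $\alpha_n$ weights transmission time, $\beta_n$ weights transmission energy, and $c_n$ collects cloud execution time and tail energy. For $\Gamma=1$ this is the overhead of [1] with the constants merged. An offloading user is *beneficial* if its overhead is at most $K_n$.

## III. Offloading Game with Power Control

### A. Game Formulation

Once $Q=(Q_1,\dots,Q_N)$ is fixed, each user minimizes its own overhead. Throughout, *equilibrium* means pure Nash equilibrium. One exists for every $Q$ by [1, Theorem 2]. That proof uses only that users prefer less interference and offload below an individual threshold, so it applies to every $\Gamma$.

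Let $C(Q,a)$ be the sum of all overheads. A *plan* is a pair $(P,a^*)$ of feasible powers and decisions, and $\mathrm{OPT}$ is the infimum of $C$ over plans. We define
$$\mathrm{PoA}(Q)=\frac{\max\{C(Q,a):a\text{ is an equilibrium under }Q\}}{\mathrm{OPT}}.$$

### B. Local Power Rules Are Inefficient

**Proposition 1.** *Let $\Gamma=1$ and $N=M+1$. If every $Q_n$ is given by one function of user $n$'s own parameters, then the PoA is unbounded.*

*Proof.* Let all $\beta_n=c_n=0$ and let $B$ be large. Take $M$ users with $\alpha=1$, $K=3$ and limit $B$, and let $q$ be the power that the rule gives them. The last user has limit $1$.

If $q\le\ln B$, give the last user $K=1/\ln B$. Then $\mathrm{OPT}\le(M+1)/\ln B$, while each of the other users pays at least $\min\{3,1/\ln(1+\ln B)\}$.

If $q>\ln B>1$, each of the $M$ users has a channel with interference at most $1$, where it pays at most $1/\ln(3/2)<3$. In equilibrium they therefore occupy distinct channels. Give the last user $\alpha=M$ and $K=M\ln B$. It pays at least $M\ln B$ by (1), while $\mathrm{OPT}\le3M+M/\ln2$.

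In both cases the ratio tends to infinity with $B$. ∎

### C. Structural Properties

For any decision profile, let $I_n$ be the minimum, over channels, of the total power of the users other than $n$ on the channel. In equilibrium, a user with $Q_n>0$ pays at most $f_n(Q_n,I_n)$, whether or not it offloads. In the next two lemmas, users of zero power are omitted.

**Lemma 1.** *If $E$ is a set of fewer than $M$ users and $n\notin E$, then*
$$I_n\le\frac{1}{M-|E|}\sum_{i\notin E\cup\{n\}}Q_i .$$

*Proof.* Average over $M-|E|$ channels that carry no member of $E$. ∎

**Lemma 2.** *Let $H$ be a set of users with $k=M-|H|\ge1$, and let $\kappa>0$. Suppose that $Q_n\le\kappa w_n$ and $0<w_n\le1$ for all $n\notin H$, and put $W=\sum_{n\notin H}w_n$. In any profile, let $\kappa\ell$ be the least load of a channel carrying no member of $H$. Then $\ell\le W/k$, every user has $I_n\le\kappa\ell$, and*
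$$\sum_{n\notin H}\frac{w_nI_n}{\kappa}\le G(\ell)-\sum_{n\notin H}w_n^2,\qquad G(\ell):=W(2\ell+1)-k\ell(\ell+1).$$

*Proof.* Fix $k$ channels carrying no member of $H$. Their total load is at most $\kappa W$, so $\ell\le W/k$. The bound $I_n\le\kappa\ell$ follows from the definition of $I_n$.

For $n\notin H$ put $e_n=I_n/\kappa-\ell+w_n$, so that $e_n\le1$. Consider one of the $k$ channels, and let $\Omega\ge\ell$ be the sum of $w_n$ over its users. These users have $I_n/\kappa\le\Omega-w_n$, hence $e_n\le\Omega-\ell$. Their terms $w_ne_n$ sum to at most
$$\Omega\min\{1,\Omega-\ell\}\le(\ell+1)(\Omega-\ell),$$
as one checks separately for $\Omega\le\ell+1$ and $\Omega>\ell+1$.

Every other user outside $H$ has $w_ne_n\le(\ell+1)w_n$. Thus $\sum_{n\notin H}w_ne_n\le(\ell+1)(W-k\ell)$, which rearranges to the claim. ∎

Lemma 2 expresses a trade-off. A profile can overload some channels, but doing so lowers the level $\ell$ that is available to everyone.

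## IV. Power Back-Off Algorithm

### A. Algorithm Design

Fix a plan $(P,a^*)$. Let $S_m$ be its set of users on channel $m$, and let $S=\bigcup_mS_m$. For $n\in S$, let $I_n^*$ be the interference in the plan, and put
$$\xi_n^*=\frac{1+I_n^*}{P_n},\qquad v_n=\sqrt{(\alpha_n+\beta_nP_n)\,\psi'(\xi_n^*)} .$$
From now on, sums over users range over $S$ whenever this plan is under discussion.

The algorithm selects a set $H$ of strong and sensitive users, who normally keep their powers. The others receive powers proportional to $v_n$, capped by the plan, and at most twice the noise level.

Let $\tau=\varphi-1=1/\varphi$. For $t>0$ and $H\subseteq S$, define
$$w_n(t)=\min\{1,P_n,tv_n\},\qquad y(t,H)=\sum_nw_n(t)+\tau|H|-\varphi M,$$
$$H^+(t)=\{n:P_n\ge1,\ tv_n\ge1\},\qquad H^-(t)=\{n:P_n\ge1,\ tv_n>1\}.$$
The function $t\mapsto y(t,H^+(t))$ is nondecreasing, right-continuous, negative near $0$ and eventually constant. Its left limit at $t$ is $y(t,H^-(t))$.

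**Algorithm 1 (Power Back-Off).**

1. Set $Q_n=0$ for $n\notin S$. If $|S|\le M$, or if $y(t,H^+(t))<0$ for all $t$, set $Q_n=P_n$ on $S$ and stop.
2. Find the least $t$ with $y(t,H^+(t))\ge0$. Multiply all $v_n$ by $t$, so that this least value becomes $1$. Put
$$w_n=w_n(1),\qquad V_m=\sum_{n\in S_m}w_n,\qquad A=\sum_n\frac{v_n^2}{P_n}.$$
3. Form a chain of sets from $H^-(1)$ to $H^+(1)$ by adding one user at a time. If $\min_mV_m\le\tau$, let $H$ be the last set with $y(1,H)\le0$. Otherwise, let $H$ be the first set with $y(1,H)\ge0$. Put
$$k=M-|H|,\qquad W=\sum_{n\notin H}w_n,\qquad y=y(1,H)=W-\varphi k .$$
4. If $k\ge1$, put $\kappa=\min\{2,\max\{1,k/A\}\}$. If $k=0$, put $\Lambda=\min_{n\in H}P_n$ and $\kappa=\min\{\Lambda,\varphi/W\}$.
5. Set $Q_n=P_n$ on $H$ and $Q_n=\min\{P_n,\kappa w_n\}$ on $S\setminus H$. If $k=0$ and $\kappa<\Lambda$, pick $o\in H$ with $v_o=1$ and lower $Q_o$ to $\kappa$.

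No user of $S$ has its power increased. The function in Step 2 is piecewise linear with at most $N$ breakpoints, so sorting gives a running time of $O(N\log N)$ operations. The users can then run the distributed algorithm of [1] unchanged.

### B. Properties of the Construction

Suppose that the algorithm does not stop in Step 1. We first check that it is well defined.

**Lemma 3.** *The following hold.*

*(a) Every $n\in S\setminus H$ has $w_n=\min\{P_n,v_n\}$.*

*(b) If $\min_mV_m\le\tau$, then $-\tau<y\le0$. Otherwise $0\le y<\tau$. If $y>0$, then some $o\in H$ has $v_o=1$.*

*(c) We have $k\ge0$. If $k=0$, then $0<W<\tau$ and each $S_m$ contains exactly one member of $H$.*

*Proof.* Part (a) holds because $H\supseteq H^-(1)$.

Along the chain, $y(1,\cdot)$ starts at or below $0$, ends at or above $0$, and rises in steps of $\tau$. Each added user has $v_n=1$. This gives (b).

Next, $\varphi k=W-y>-\tau$, so $k\ge0$. If $k=0$, then $y=W>0$ because $|S|>M$. By (b), $V_m>\tau>W$ for every $m$. Hence each $S_m$ meets $H$, and $|H|=M$ gives (c). ∎

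We next bound from below the interference that the plan must incur. Put
$$X_0=\sum_n\frac{w_n^2I_n^*}{P_n},\qquad X_1=\sum_n\frac{(v_n^2-w_n^2)I_n^*}{P_n}\ge0,$$
so that $\sum_nv_n^2\xi_n^*=A+X_0+X_1$. Let $\sigma=3-\varphi$ if $\min_mV_m\le\tau$, and let $\sigma=0$ otherwise.

**Lemma 4.** *With $G$ as in Lemma 2,*
$$\varphi^2X_0\ge W+G(\varphi)-\sum_{n\notin H}w_n^2+\sigma .$$

*Proof.* Let $Y_m=V_m^2-\sum_{n\in S_m}w_n^2$. Since $w_i^2P_j/P_i+w_j^2P_i/P_j\ge2w_iw_j$, we have $X_0\ge\sum_mY_m$.

Bonferroni's inequality for independent events of probabilities $w_n$ gives $V_m-Y_m/2\le1$. Hence $Y_m\ge2(V_m-1)^+$, where $x^+=\max\{x,0\}$. Using $\varphi^2=1+\varphi$ and $\varphi^3=2\varphi+1$, we obtain
$$\begin{aligned}\varphi^2Y_m&\ge Y_m+2\varphi(V_m-1)^+\\&=2\varphi^2V_m-\varphi^3-\sum_{n\in S_m}w_n^2+\left[(1-V_m)^2+2\varphi(1-V_m)^+\right].\end{aligned}$$
The bracket is nonnegative. If $V_m\le\tau$, it is at least $(2-\varphi)(2+\varphi)=3-\varphi$.

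Now sum over $m$. Each member of $H$ has $w_n=1$ and contributes $2\varphi^2-1=\varphi^3$. The total is therefore at least
$$2\varphi^2W-\varphi^3k-\sum_{n\notin H}w_n^2+\sigma,$$
and $2\varphi^2W-\varphi^3k=W+G(\varphi)$. ∎

## V. Performance Analysis

We treat the two metrics of [1] in turn.

### A. Metric I: Number of Beneficial Cloud Computing Users

**Theorem 1.** *If a plan has $b$ beneficial users, then there are powers under which every equilibrium in which indifferent users offload has at least $b/M$ beneficial users. For every $M$ and $\Gamma$, the factor $M$ cannot be reduced.*

*Proof.* Choose the channel with the most beneficial users. Keep their powers and set all other powers to zero. None of these users can see more interference than in the plan, so they all offload.

For the lower bound, take $M$ classes of $h$ users each. Class $j$ has limit $p_j=(3h)^{-j}$, parameters $\alpha=1$ and $\beta=c=0$, and
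$$K=\psi\!\left(\frac{1+(h-1)p_j}{p_j}\right).$$
Placing class $j$ on channel $j$ at full power makes all $hM$ users beneficial.

Consider any powers and any equilibrium. An offloading user of class $j$ has $(1+I)/Q\le(1+(h-1)p_j)/p_j$. Hence $I\le(h-1)p_j$ and $Q\ge p_j/2$.

Let $j$ be the largest index of a class with an offloading user. That user's channel has load at most $hp_j$, so every offloading user has interference at most $hp_j$. An offloading user of a class with smaller index has power at least $p_{j-1}/2>hp_j$, and is therefore alone on its channel. Thus at most $h+M-1$ users offload. Let $h\to\infty$. ∎

### B. Metric II: System-Wide Computation Overhead

For the overhead, the loss is bounded independently of $M$. This is our main result.

**Theorem 2.** *Let $\Gamma\ge1$, and let $Q$ be the output of Algorithm 1 for a plan $(P,a^*)$. Every equilibrium $a$ under $Q$ satisfies*
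$$C(Q,a)\le\varphi^2\,C(P,a^*).$$
*In particular, $\inf_Q\mathrm{PoA}(Q)\le\varphi^2$ in every instance.*

*Proof.* Put $\xi_n=(1+I_n)/Q_n$ for $n\in S$. We will show that every profile satisfies
$$\sum_nv_n^2\xi_n\le\varphi^2\sum_nv_n^2\xi_n^*.\tag{2}$$
This inequality is unaffected by the rescaling in Step 2.

To see that (2) suffices, use the original $v_n$. Since $Q_n\le P_n$ and $\psi$ is concave, user $n\in S$ pays in equilibrium at most
$$c_n+(\alpha_n+\beta_nP_n)\psi(\xi_n)\le f_n(P_n,I_n^*)+v_n^2(\xi_n-\xi_n^*).$$
Users outside $S$ pay what they pay in the plan. By (2) and (1), the total increase is at most
$$\varphi\sum_nv_n^2\xi_n^*\le\varphi\sum_n(\alpha_n+\beta_nP_n)\psi(\xi_n^*)\le\varphi\,C(P,a^*).$$
It remains to prove (2), for which we distinguish three cases.

**Case 1: the algorithm stops in Step 1.** If $|S|\le M$, then all $I_n=0$. Otherwise, taking $t$ large shows that $H=\{n:P_n\ge1\}$ satisfies $\sum_{n\notin H}P_n<\varphi(M-|H|)$. Lemma 1 with $E=H\setminus\{n\}$ gives $I_n\le\varphi$. Either way, $\xi_n\le\varphi^2/P_n\le\varphi^2\xi_n^*$.

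**Case 2: $k=0$.** Here $1\le\kappa\le\Lambda$ and $\kappa W\le\varphi$, and some $u\in H$ has $Q_u=\kappa$. Lemma 1, with $E=H\setminus\{n\}$ and $E=H\setminus\{u\}$ respectively, gives
$$I_n\le\varphi\quad(n\in H),\qquad I_n\le\kappa+\kappa W\quad(n\notin H).$$

For $n\notin H$, let $i$ be the member of $H$ on its channel in the plan. Since $v_i\ge1$,
$$\pi_n:=\frac{v_n^2P_i}{P_n}+\frac{v_i^2P_n}{P_i}\ge2w_n .$$
These expressions use disjoint terms of $X_0+X_1$, so $\sum_{n\notin H}\pi_n\le X_0+X_1$. There are four kinds of users.

- If $n\in H$ keeps its power, then $v_n^2\xi_n\le\varphi^2v_n^2/P_n$.
- If $o$ is lowered, then $\kappa=\varphi/W$, and $v_o^2\xi_o\le\varphi W\le\frac\varphi2\sum_{n\notin H}\pi_n$.
- If $n\notin H$ and $Q_n=P_n$, then $v_n^2\xi_n\le(\varphi^2+\kappa)v_n^2/P_n\le\varphi^2v_n^2/P_n+\pi_n$.
- If $n\notin H$ and $Q_n<P_n$, then $v_n=w_n$ by Lemma 3(a). Hence $v_n^2\xi_n\le w_n(1/\kappa+1+W)\le\frac32\pi_n$.

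The total is at most $\varphi^2A+\frac{3+\varphi}{2}(X_0+X_1)$. Since $(3+\varphi)/2<\varphi^2$, this proves (2).

**Case 3: $k\ge1$.** Here $1\le\kappa\le2$. Define $b_n=v_n^2/P_n$ for $n\in H$, and $b_n=v_n^2/Q_n-w_n/\kappa$ for $n\notin H$.

If $n\notin H$ and $Q_n<P_n$, then $v_n=w_n$ and $b_n=0$. If $n\notin H$ and $Q_n=P_n$, then $w_n\le P_n\le\kappa w_n$. It follows that $0\le b_n\le v_n^2/P_n$ for all $n$, and
$$\sum_nv_n^2\xi_n=\frac W\kappa+\sum_{n\notin H}\frac{w_nI_n}{\kappa}+\sum_nb_n(1+I_n).\tag{3}$$

Take $\ell$ from Lemma 2 and put $\delta=(\varphi-\ell)^+$. We claim that
$$\sum_{n\notin H}\frac{w_nI_n}{\kappa}\le G(\varphi-\delta)-\sum_{n\notin H}w_n^2,\tag{4}$$
$$\sum_nb_n(1+I_n)\le A\bigl(1+\kappa(\varphi-\delta)\bigr)+2X_1.\tag{5}$$
If $\ell\le\varphi$, both follow from Lemma 2. Suppose that $\ell>\varphi$, so $\delta=0$. Since $\ell\le W/k$, we have $y>0$. Lemma 3(b) then gives $y<\tau<V_m$ for all $m$.

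For (4) with $k\ge2$, note that $G$ decreases beyond $W/k-1/2$, which is less than $\varphi$. So $G(\ell)\le G(\varphi)$. With $k=1$, Lemma 1 gives $I_n/\kappa\le W-w_n$ for $n\notin H$. The left side of (4) is then at most $W^2-\sum_{n\notin H}w_n^2$, and
$$W^2-G(\varphi)=(W-\varphi)(W-\varphi^2)\le0 .$$

For (5), Lemma 1 gives $I_n\le\kappa W/(k+1)\le\kappa\varphi$ for $n\in H$. Now let $n\in S_m\setminus H$ have $Q_n=P_n$. Since $y<1$ and $y-w_n<V_m-w_n\le I_n^*$, Lemma 1 gives
$$I_n\le\frac{\kappa(W-w_n)}{k}\le\kappa\varphi+\kappa\min\{1,I_n^*\}.$$
Also $\kappa w_n\le2P_n$, so $b_n\le(v_n^2-w_n^2)/P_n+w_n^2/(2P_n)$. Therefore
$$\begin{aligned}b_n(1+I_n)&\le\frac{v_n^2-w_n^2}{P_n}(1+\kappa\varphi+2I_n^*)+\frac{w_n^2}{2P_n}(1+\kappa\varphi+\kappa)\\&\le\frac{v_n^2}{P_n}(1+\kappa\varphi)+\frac{2(v_n^2-w_n^2)I_n^*}{P_n}.\end{aligned}$$
Summing over the users proves (5).

Let $\Delta$ be the left side of (2) minus its right side. We combine (3)–(5) with Lemma 4 and the identity $G(\varphi-\delta)-G(\varphi)=\delta(k-2y)-k\delta^2$. This gives
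$$\Delta\le A(\kappa\varphi-\varphi-\kappa\delta)-W\Bigl(1-\frac1\kappa\Bigr)+\delta(k-2y)-k\delta^2-\sigma .$$
With $g=1-\kappa A/k$ and $W=\varphi k+y$, the bound becomes
$$\Delta\le k\Bigl[\delta g-\delta^2-\varphi g\Bigl(1-\frac1\kappa\Bigr)\Bigr]-y\Bigl(1-\frac1\kappa+2\delta\Bigr)-\sigma .$$

Step 4 leaves three possibilities: $g=0$; or $\kappa=1$ and $g<0$; or $\kappa=2$ and $0<g<1$. In each, the square bracket is at most $-\delta^2/2$. For the last one, use $\delta g-\delta^2/2\le g^2/2\le\varphi g/2$.

Thus $\Delta\le0$ if $y\ge0$. If $y<0$, then $|y|<\tau$ and $\sigma=3-\varphi$, so
$$\Delta\le-\frac{\delta^2}{2}+\tau\Bigl(\frac12+2\delta\Bigr)-\sigma\le\frac\tau2+2\tau^2-(3-\varphi)<0 .$$
This proves (2). ∎

The proof balances two losses. High powers hurt the users who cannot match them, while low powers expose everyone to the noise. The set $H$ and the scale $\kappa$ are chosen to equalize these effects.

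We next show that the constant cannot be improved in general.

**Theorem 3.** *Let $\varepsilon>0$.*

*(a) For every $\Gamma\ge1$ and $M\ge2$, some instance has $\mathrm{PoA}(Q)\ge2-1/M-\varepsilon$ for all $Q$.*

*(b) For suitably large $M$ and $\Gamma$, some instance has $\mathrm{PoA}(Q)\ge\varphi^2-\varepsilon$ for all $Q$.*

*Proof.* In both instances all $\beta_n=c_n=0$, and we exhibit a plan of overhead $C^*$ in which everyone offloads. Set all $K_n=3(1+\sum_i\bar P_i)C^*$.

Fix $Q$. If some user has $Q_n=0$ or $f_n(Q_n,0)\ge3C^*$, then every profile costs at least $3C^*$ and we are done. Otherwise, (1) shows that every user always prefers offloading to local computing.

Place the users in order of decreasing power, each on a currently least loaded channel. Let $\lambda>0$ be the final minimum load. Removing the last user of a channel leaves a load of at most $\lambda$. That user is the weakest on its channel, so the profile is an equilibrium, as observed in [9]. By (1), user $n$ pays at least
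$$\alpha_n\Bigl(\frac{1+\lambda}{Q_n}-1\Bigr).\tag{6}$$

Both instances contain one *weak* user with limit $\eta$ and $\alpha=\omega\eta$. It pays at most $\omega(1+\eta)$ when alone at full power, and at least $\omega(1+\lambda-\eta)$ in the equilibrium.

(a) Let $\omega=M/(M-1)^2$. Add $F$ users with limit $1$ and $\alpha=1/F^2$, where $M-1$ divides $F$. The plan isolates the weak user and spreads the others evenly over the remaining channels, all at full power. As $F\to\infty$ and $\eta\to0$, we have $C^*\to\omega+1/(M-1)$.

In the equilibrium, at least $F-M$ of the added users have total power at most $M\lambda$. By (6) and the Cauchy–Schwarz inequality, the overhead is at least
$$\Bigl(1-\frac MF\Bigr)^2(1+\lambda)\Bigl(\omega+\frac1{M\lambda}\Bigr)-\frac1F-\omega\eta .$$
The claim follows because
$$(1+\lambda)\Bigl(\omega+\frac1{M\lambda}\Bigr)\ge\Bigl(\sqrt\omega+\frac1{\sqrt M}\Bigr)^2=\Bigl(2-\frac1M\Bigr)\Bigl(\omega+\frac1{M-1}\Bigr).$$

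(b) For a large integer $s$, let $M=s^2+1$, $\Gamma=s^2$, $\omega=\varphi s$ and $\eta=1/s$. Add $s^2$ *heavy* users with $\alpha=1$, and $F$ *light* users with $\alpha=s^2/F^2$. Here $F\ge2Ms$ is a multiple of $s^2$, and all added users have limit $s^2$.

The plan isolates the weak user. Every other channel carries one heavy user at power $s^2$ and $F/s^2$ light users at power $s^3/F$. By (1), the heavy users together pay at most $s+O(1)$, and so do the light users. Hence $C^*\le(\varphi+2)s+O(1)$.

In the equilibrium, put $r=\sqrt{1+\lambda}$, and let $D$ be the sum of $(\lambda-Q_n)^+$ over the heavy users. A heavy user with $d=\lambda-Q_n>0$ pays at least
$$\frac{1+d}{\lambda-d}\ge\frac{d}{(r-1)^2},$$
where the inequality is equivalent to $(d-r+1)^2\ge0$.

The $M$ strongest users, of powers $p_1\ge\dots\ge p_M$, are placed first, on distinct channels. For $m<M$, the power $p_m$ is at least the $m$-th largest power of a heavy user. The users that are neither first nor last on their channel therefore have total power at most
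$$\sum_m(\lambda-p_m)^+\le D+\lambda .$$
They include at least $F-2M$ light users. By (6) and Cauchy–Schwarz, these pay at least $r^2(s-1)^2/(D+\lambda)-1$.

Since $\lambda/(r-1)^2=(r+1)/(r-1)$, the total overhead is at least
$$\varphi sr^2+\frac{D+\lambda}{(r-1)^2}+\frac{r^2(s-1)^2}{D+\lambda}-\frac{r+1}{r-1}-3\ \ge\ (s-2)\Bigl(\varphi r^2+\frac{2r}{r-1}\Bigr)-3,$$
by the arithmetic–geometric mean inequality. The last bracket is convex for $r>1$ and stationary at $r=\varphi$, where it equals $\varphi^2(\varphi+2)$. Let $s\to\infty$. ∎

In the plan of part (a), every SINR tends to zero. In that regime the bound $2-1/M$ is exact.

**Proposition 2.** *If every offloading user of a plan has SINR at most $\gamma$, then its powers can be lowered so that, in every equilibrium, each user pays at most $(2-1/M)(1+\gamma)$ times its overhead in the plan.*

*Proof.* Let $L_m$ be the loads of the plan and let $\theta=1+\min_mL_m$. Set $Q_n=\theta P_n/(1+L_m)$ on $S_m$, and $Q_n=0$ outside $S$. The total power is at most $M\theta-1$. Lemma 1 gives $1+I_n\le1+\theta-1/M\le(2-1/M)\theta$. Hence
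$$\xi_n\le(2-1/M)(\xi_n^*+1)\le(2-1/M)(1+\gamma)\xi_n^*,$$
and (1) completes the proof. ∎

## VI. Extension to Joint Power Control and Offloading

Algorithm 1 takes a plan as input. We now compute a near-optimal plan for the rate of [1]. Arithmetic operations, square roots and logarithms count as unit steps.

**Theorem 4.** *Let $\Gamma=1$ and fix $\varepsilon>0$. A plan of overhead at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time polynomial in $N$, $M$ and $\log(2+\max_n\bar P_n)$. Consequently, so can powers with $\mathrm{PoA}(Q)\le\varphi^2+\varepsilon$.*

*Proof.* It suffices to obtain the ratio $1+O(\varepsilon)$ for $\varepsilon\le1/4$. We use two consequences of (1).

- If a user's power does not increase and $(1+I)/Q$ grows by a factor of at most $t\ge1$, then its overhead grows by a factor of at most $t$.
- Raising a positive power to a value at most $\varepsilon$, at fixed interference, costs that user a factor of at most $1+\varepsilon$. Indeed, the time term decreases, and $1+I\le Q\psi((1+I)/Q)\le1+I+Q$.

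Start from a plan within $1+\varepsilon$ of OPT. Call one strongest user on each nonempty channel its *head*, and the other users its *tail*. Steps 1–3 simplify this plan, and Step 4 searches over the simplified plans.

*Step 1: bounded tails.* If a tail has total power above $1/\varepsilon$, scale down the whole channel until this total is $1/\varepsilon$. Every user there still has interference at least $1/\varepsilon$, so the loss factor is at most $1+\varepsilon$.

*Step 2: few power levels.* Let $\Lambda$ be the least head power that is at least $\varepsilon^{-2}$. Skip this step if there is none. Call a head of power $P>\varepsilon^{-4}\Lambda$ *far*, and give it the probability $p=\Lambda/(\varepsilon^2P)<1$.

Remove the tail of each far head and multiply its powers by $\Lambda/P$. Its total power is then at most $\varepsilon p$.

By systematic sampling [12], select each far head with its probability $p$ so that at least $\lfloor\sum p\rfloor$ are selected. Lower the selected heads to power $\Lambda$. Together with an original head of power $\Lambda$, they provide more than $\sum p$ channels. Distribute the removed users greedily among these channels, adding at most $2\varepsilon$ to each load.

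For a moved user, $(1+I)/Q$ grows by a factor of at most
$$\frac{1+\Lambda+1/\varepsilon+2\varepsilon}{\Lambda}=1+O(\varepsilon).$$
For a selected head with $x=P/\Lambda$, the rate was at most $\ln(1+\Lambda)+\ln x$ and is now at least $\frac12\ln(1+\Lambda)$. The expected relative increase for a far head is thus at most $2(1+\ln x)/(\varepsilon^2x)$, which is $O(\varepsilon)$ since $x>\varepsilon^{-4}$. All other users lose a factor of at most $1+2\varepsilon$.

Some outcome therefore loses only $1+O(\varepsilon)$ in total. In it, every user who shares a channel has power in $(0,\varepsilon^{-2}]\cup[\Lambda,\varepsilon^{-4}\Lambda]$.

*Step 3: rounding.* Let $\eta=\varepsilon/N$. Raise each offloading user's power that is below $\eta$ to $\min\{\eta,\bar P_n\}$. Round the other powers down to the grid $\eta(1+\varepsilon)^j$, $j\ge0$. This loses a factor $1+O(\varepsilon)$.

Call a power *small* if it is at most $\varepsilon$, and define its *size* by rounding it up to a multiple of $\eta$. The *type* of a shared channel consists of its multiset of non-small powers and a *budget*, which is its total size rounded up to a multiple of $\varepsilon$. Once $\Lambda$ is known to grid precision, the number of possible types is bounded by a function of $\varepsilon$.

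*Step 4: search.* Enumerate the grid position of $\Lambda$, if any, the number of channels of each type, and the number of single-user channels. Subject to its limit, each user then takes one of four roles:

- local computing;
- a single-user channel, at a rounded power;
- a non-small slot of some type;
- a small rounded power in some type.

In the first two roles a user is charged its exact overhead. In the last two, it is charged for interference equal to the type's non-small total plus its budget, minus the user's own power if that is non-small.

A dynamic program over the users minimizes the total charge. It records the numbers of used slots and single-user channels, and the total size in each type, which may not exceed that type's combined budget. For fixed $\varepsilon$ there are polynomially many states.

The rounded plan is feasible, and its charges overstate each interference by at most $3\varepsilon$. Conversely, any feasible solution becomes a plan if we spread the small users of each type greedily over its channels. This exceeds each budget by at most $\varepsilon$. Both directions lose a factor $1+O(\varepsilon)$.

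The last statement of the theorem follows from Theorem 2 after rescaling $\varepsilon$. ∎

## VII. Related Work

Chen [2] studied the single-channel offloading game, and Chen *et al.* [1] studied the multi-channel game. Both take the powers as given. Li *et al.* [3] let users choose their powers under locally altruistic objectives, with channels allocated by the base-stations. Andrews and Dinitz [4] studied games in which links choose powers to meet SINR thresholds. Designing the rules of a game so as to improve its worst equilibrium is the theme of coordination mechanisms [5].

The closest work is that of Jošilo and Dán [6], [7]. Their operator divides bandwidth and computing capacity in proportion to square roots of the users' demands. This produces a linear congestion game with weighted users, and a guarantee of $(3+\sqrt5)/2$ in the manner of Awerbuch *et al.* [8]. Our weights $v_n$ borrow the square-root idea.

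Although the constant is the same, that argument does not apply here. Their sharing rule is invariant under scaling and has no power limits, so local weights suffice. With noise and power limits, local rules have unbounded PoA (Proposition 1), and the benchmark may run different channels at unrelated power levels. Moreover, our lower bound uses identical channels that are open to all users. We know of no earlier instance-independent bound on the overhead of selfish equilibria in the interference model of [1].

Several tools are standard. Lemma 1 and Proposition 2 use the averaging argument of list scheduling [10]. The greedy equilibrium in Theorem 3 is from Fotakis *et al.* [9]. The enumeration of types in Theorem 4 follows the approach of Hochbaum and Shmoys [11].

## VIII. Conclusion

In this paper, we studied how far a fully informed base-station can improve selfish offloading by setting only the powers. It can keep the overhead of every pure equilibrium within $\varphi^2$ of any centralized solution, and this constant is optimal over all SNR gaps and numbers of channels. For the number of beneficial users, with ties resolved toward offloading, the optimal factor is $M$.

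Two problems remain. For $\Gamma=1$ and unrestricted SINR, we have located the best overhead constant only between $2-1/M$ and $\varphi^2$. It would also be useful to know how little the base-station must learn about the users to retain a constant guarantee.
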